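# On what the DFA and DCCA measure: exact inversion and the converse of the scaling law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine what the expected curves of the Detrended Fluctuation Analysis (DFA) and Detrended Cross-Correlation Analysis (DCCA) reveal about a process. The results hold for every detrending order, with no assumption on the distribution or on the smoothness of the spectrum. We prove an exact recurrence between the curves of consecutive orders and deduce a local inversion formula: the DFA determines the spectrum, and the DCCA determines precisely the co-spectrum. We then show that power-law growth of the DFA is equivalent to power-law behavior of the spectral measure. The converse implication has a quantitative form on a finite range of window sizes, with optimal stability exponent $1/(2H+3)$. For the DCCA, the converse can fail, and we find all bivariate Hurst exponents compatible with a given positive DCCA exponent.

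## 1. Introduction

Deciding whether a time series has long-range dependence is difficult when trends are present, because trends distort both the sample autocorrelation and the periodogram. The Detrended Fluctuation Analysis (DFA) of [17] avoids this difficulty by fitting polynomials to the integrated series over boxes of increasing size and recording the residual variance. The Detrended Cross-Correlation Analysis (DCCA) of [18] and the associated coefficient of [23] do the same for a pair of series.

Applications in physiology, climatology and finance usually follow one pattern. The curve is plotted in logarithmic scale, a straight line is found, and its slope is reported as a Hurst exponent. The inference goes from the curve to the process.

The available theory goes from the process to the curve. The scaling law for fractional Gaussian noise and linear fits is due to [22], with refinements and extensions in [2, 13]. For higher orders, [7, 8, 14] write the curve as a weighted sum of autocovariances, and [14] proves the scaling law for exactly scaling processes with $H\in(0,1)\cup(1,2)$. Frequency responses are computed, order by order, in [9, 10]. An equivalence between the DFA and spectral analysis is argued in [6] from an integral relation and simulations, while [15] warns that a finite scaling range of the DFA need not correspond to one of the autocorrelation. We know of no proof that DFA scaling forces scaling of the process.

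Prass and Pumi [19] asked what the DFA and DCCA actually measure. They identified the limits of the sample curves as traces of matrices. For linear fits and summable covariances, they showed that these limits grow like $m/15$ times the long-run variance or covariance. They found no simple interpretation for the limiting coefficient and considered a formula for general order out of reach.

Here we answer their question. Our starting point is an exact four-term identity between the curves of two consecutive orders (Theorem 3.1), which leads to an inversion formula (Theorem 3.2) and a stability inequality (Theorem 3.3). The main result is that DFA scaling is necessary and sufficient for scaling of the spectral measure, throughout the open range of exponents that the method can detect (Theorem 3.4). The converse remains true on a finite range of scales, with a sharp error exponent (Theorem 3.5). The DCCA obeys the same equivalence when its exponent is the average of the marginal ones. Below that value it can underestimate the bivariate Hurst exponent, by an amount that we determine exactly (Theorem 3.6).

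Section 2 contains the definitions and Section 3 the main results. Section 4 specializes them to the DCCA coefficient and to the sample curves, and examines the effect of the detrending order. All proofs are in the Appendix.

## 2. Detrended curves and their spectral representation

Let $\{X_{1,t}\}_{t\in\mathbb Z}$ and $\{X_{2,t}\}_{t\in\mathbb Z}$ be real processes, with integrated signals $R_{k,t}=\sum_{s=1}^tX_{k,s}$. As in [19], each box has $m+1$ points and the fitted polynomial has degree $\nu+1$, with $\nu\ge0$. We write
$$N=m+1,\qquad r=\nu+2,\qquad \omega(\lambda)=2-2\cos\lambda .$$
The backward difference is $\nabla$, and $\delta^2a(h)=a(h+1)-2a(h)+a(h-1)$.

For $j\ge0$, let $Q_{j,N}$ be the orthogonal projection of $\mathbb C^N$ onto the orthogonal complement of the polynomials of degree less than $j$. Thus $Q_{0,N}=I$, and $Q_{j,N}=0$ for $N\le j$. The residuals of the $i$th box are $\mathcal E_{k,i}=Q_{r,N}(R_{k,i},\dots,R_{k,i+m})^\top$. For a sample of size $n$,
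$$F^2_{k,DFA}(m)=\frac1{m(n-m)}\sum_{i=1}^{n-m}\mathcal E_{k,i}^\top\mathcal E_{k,i},\qquad F_{DCCA}(m)=\frac1{m(n-m)}\sum_{i=1}^{n-m}\mathcal E_{1,i}^\top\mathcal E_{2,i}.$$
The *DFA and DCCA curves* are the expectations of these quantities, as functions of $m$. The theoretical coefficient of [19] is
$$\rho_{\mathcal E}(m)=\frac{\mathrm EF_{DCCA}(m)}{\sqrt{\mathrm EF^2_{1,DFA}(m)\,\mathrm EF^2_{2,DFA}(m)}}.$$

Put $Z_{k,t}=\nabla^{r-1}X_{k,t}$. We call the pair *admissible* if $(Z_1,Z_2)$ is centered and jointly weakly stationary, with no spectral atom at zero. Real measures $G_{kl}$ on $(0,\pi]$ are then defined by
$$\tfrac12\big\{\mathrm{Cov}(Z_{k,0},Z_{l,h})+\mathrm{Cov}(Z_{l,0},Z_{k,h})\big\}=\int\cos(h\lambda)\,\omega(\lambda)^r\,G_{kl}(d\lambda).\tag{1}$$
They are the spectral and co-spectral measures of the integrated signals, and may have infinite mass near zero. Positivity of the spectral matrix gives
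$$|G_{12}|\le\tfrac12\,(tG_{11}+t^{-1}G_{22}),\qquad t>0.\tag{2}$$
We say that $G$ has *order $j$* if $\int\lambda^{2j}|G|(d\lambda)<\infty$. Any three measures of order $r$ satisfying (2) come from a Gaussian admissible pair, which can be taken stationary if they have order $1$.

By *trend-stationary* we mean a centered, jointly weakly stationary pair with no spectral atom at zero, plus polynomials of degree at most $\nu$. Such a pair is admissible. Its one-sided spectral and co-spectral measures are $\omega G_{kl}$, and
$$V_{kl}(h):=\mathrm{Cov}(R_{k,h},R_{l,h})=\int\omega(h\lambda)\,G_{kl}(d\lambda).$$
The admissible class also contains $1/f$ noise, random walks, and ARFIMA processes with $d<\nu+3/2$.

For $G$ of order $j$, define
$$W_j(N,\lambda)=\big\|Q_{j,N}(e^{i\lambda t})_{t=0}^{N-1}\big\|^2,\qquad T_j(N;G)=\int W_j(N,\lambda)\,G(d\lambda).$$
The following is a discrete form of the frequency representation in [6, 9].

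**Proposition 2.1.** *For an admissible pair,*
$$m\,\mathrm EF^2_{k,DFA}(m)=T_r(m+1;G_{kk}),\qquad m\,\mathrm EF_{DCCA}(m)=T_r(m+1;G_{12}).$$
*Moreover, $W_j(N,\lambda)$ is nondecreasing in $N$, and*
$$0\le W_j(N,\lambda)\le N\min\{1,(N\lambda)^{2j}\},\tag{3}$$
$$NW_1(N,\lambda)=N^2-\frac{\omega(N\lambda)}{\omega(\lambda)}=\sum_{h=1}^{N-1}(N-h)\,\omega(h\lambda).\tag{4}$$

**Remark 2.1.** Take any data vector, subtract its mean, continue it periodically and shift it by a uniform random amount. The result is a stationary process whose spectral measure is the periodogram. Its DFA curve is the sample DFA with overlapping boxes that are allowed to wrap around. For this version of the statistic, Theorems 3.1–3.3 and 3.5(i) are deterministic statements about every data set.

## 3. Inversion results and the converse of the scaling law

In [9, 14, 19], explicit formulas are computed for one order at a time. Theorem 3.1 shows that all orders are tied together, whatever the process. Put
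$$w_j(N)=\binom{N+j}{2j+1}.$$

**Theorem 3.1.** *Let $G$ be a real measure of order $j\ge1$, and write $u_q(N)=T_q(N;G)/q$. For $N\ge j$,*
$$(N+j+1)\big\{u_{j+1}(N+1)-u_j(N)\big\}=(N-j)\big\{u_{j+1}(N)-u_j(N+1)\big\}.\tag{5}$$
*Consequently, for $N>j$,*
$$u_{j+1}(N)=-u_j(N)+\sum_{M=j}^{N-1}\frac{w_j(M+1)-w_j(M)}{w_j(N)}\big\{u_j(M)+u_j(M+1)\big\},\tag{6}$$
$$u_j(N)=-u_{j+1}(N)+\sum_{M\ge N}\Big\{\frac{w_j(N)}{w_j(M)}-\frac{w_j(N)}{w_j(M+1)}\Big\}\big\{u_{j+1}(M)+u_{j+1}(M+1)\big\}.\tag{7}$$

In both sums the weights are positive and add up to one. Each order is therefore obtained from its neighbor as twice an average minus the identity.

To invert the curve, let $\varphi$ be a real cosine polynomial with $\varphi(\lambda)=O(\lambda^{2r})$ at zero. Write $\widehat f(h)=(2\pi)^{-1}\int_{-\pi}^\pi f(\lambda)e^{-ih\lambda}d\lambda$. Set $c_1(N)=N\,\widehat{\omega\varphi}(N)$ for $N>1$. For $j=1,\dots,r-1$, set $d_j(j)=0$ and
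$$\begin{aligned}d_j(N)&=\frac{1}{(N+j+1)w_j(N)}\sum_{M=j+1}^Nw_j(M)c_j(M),&&N>j,\\ c_{j+1}(N)&=(2j+1)\{d_j(N)+d_j(N-1)\}-c_j(N),&&N>j+1.\end{aligned}\tag{8}$$

**Theorem 3.2.** *For every real measure $G$ of order $r$,*
$$\int\varphi\,dG=\frac1r\sum_{N>r}c_r(N)\,T_r(N;G),\qquad |c_r(N)|\le3^{r-1}\max_{1<M\le N}|c_1(M)|.\tag{9}$$
*Any interval containing the support of $c_1$ contains that of $c_r$. In particular, the covariance (1) at lag $h\ge0$ is a universal linear combination of the at most $2r+3$ values $T_r(N;G_{kl})$ with $|N-h|\le r+1$.*

*Two admissible processes have the same DFA curve if and only if they have the same $G_{11}$. Two admissible pairs have the same DCCA curve if and only if they have the same $G_{12}$.*

Uniqueness alone says nothing about curves that are only close. The next result supplies stability. It is an analogue for the DFA of the Erdős–Turán inequality, and its proof uses Selberg's polynomials as in [16, Ch. 1].

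**Theorem 3.3.** *Let $G\ge0$ and $G^0$ have order $r$, and let $G^0$ have a density $g$, possibly signed. If $0<x\le1$, $x<y\le2x$ and $L\ge(4r+16)/x$, then*
$$\begin{aligned}|G(x,y]-G^0(x,y]|\le{}&\frac{C}{L}\,\sup_{0<\lambda\le\pi}|g(\lambda)|\min\{1,(\lambda/x)^{2r+2}\}\\&+Cx^2\sum_{N\le L}\min\{1,Nx\}\,|T_r(N;G)-T_r(N;G^0)|,\end{aligned}$$
*where $C$ depends only on $r$.*

We can now state the main result. Define, for $0<H<r$ and $0<H<1$, respectively,
$$\kappa_r(H)=\frac{r\sqrt\pi\,\Gamma(H+1)\,\Gamma(r-H)}{2^{2H+1}\,\Gamma(H+\frac32)\,\Gamma(r+1+H)},\qquad v(H)=\frac{2^{1-2H}\sqrt\pi\,\Gamma(1-H)}{\Gamma(H+\frac12)}.$$
Their ratio is
$$M_r(H):=\frac{\kappa_r(H)}{v(H)}=\frac{r}{(2H+1)(2H+2)}\prod_{j=1}^{r-1}\frac{j-H}{j+1+H}.\tag{10}$$
The scaling laws in [2, 7, 14, 19, 22] derive (a) or (a′) below from assumptions on the process. The equivalence of (b) and (c) is a form of the theorem of Deligiannidis and Utev [4]. What is new is that (a) and (a′) imply the other statements.

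**Theorem 3.4.** *Consider an admissible pair.*

*(i) Let $\Lambda$ be regularly varying at infinity with index $2H$, where $0<H<r$. The following are equivalent:*

- *(a) $\mathrm EF^2_{k,DFA}(m)\sim\kappa_r(H)\Lambda(m)$ as $m\to\infty$;*
- *(b) $G_{kk}(x,\pi]\sim\Lambda(1/x)$ as $x\downarrow0$.*

*If $X_k$ is trend-stationary and $H<1$, they are also equivalent to*

- *(c) $\mathrm{Var}(R_{k,h})\sim v(H)\Lambda(h)$ as $h\to\infty$.*

*(ii) Suppose that each $X_k$ satisfies (a) with a function $\Lambda_k$ of index $2H_k\in(0,2r)$. Put $\Lambda=\sqrt{\Lambda_1\Lambda_2}$ and $H=(H_1+H_2)/2$. For $\theta\in\mathbb R$, the following are equivalent:*

- *(a′) $\mathrm EF_{DCCA}(m)/\Lambda(m)\to\theta\kappa_r(H)$;*
- *(b′) $G_{12}(x,\pi]/\Lambda(1/x)\to\theta$.*

*If the pair is trend-stationary and $H_1,H_2<1$, they are also equivalent to*

- *(c′) $V_{12}(h)/\Lambda(h)\to\theta v(H)$.*

Integer exponents, such as $H=1$ for $1/f$ noise, are included, and the spectral measure may be singular.

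In practice only finitely many window sizes are available. Fix $0<H<r$ and a reference measure $G^0$ with density $g$, such that $\lambda^{2H+1}g(\lambda)$ extends to a positive continuous function on $[0,\pi]$. Fractional Gaussian noise and ARFIMA$(0,H-\frac12,0)$ are examples. By Theorem 3.4, the reference curve is asymptotically a straight line in logarithmic scale. Comparing with it, rather than with the line, accounts for the bending at small windows.

**Theorem 3.5.** *There are positive constants $C,c,\varepsilon_0$, depending only on $r$ and $g$, with the following properties.*

*(i) Let $G\ge0$ have order $r$, let $r<a\le b$ be integers, and let $0<\varepsilon\le1$. Suppose that*
$$\Big|\frac{T_r(N;G)}{T_r(N;G^0)}-1\Big|\le\varepsilon\tag{11}$$
*for $a\le N\le b$. Then, for $(4r+16)/b\le x\le1/a$,*
$$\Big|\frac{G(x,2x]}{G^0(x,2x]}-1\Big|\le C\Big\{\varepsilon^{1/(2H+3)}+(ax)^{2H+3}+\frac1{bx}\Big\}.$$

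*(ii) For every $0<x\le1$ and $0<\varepsilon\le\varepsilon_0$, there is a measure $G\ge0$ of order $r$ that satisfies (11) for all $N>r$ and*
$$\frac{G(x,2x]}{G^0(x,2x]}-1\ge c\,\varepsilon^{1/(2H+3)}.$$

A long, accurately straight stretch of the DFA curve thus certifies a power law for the spectral mass of the octaves well inside that stretch. This is compatible with the warning of [15], which concerns pointwise values of the autocorrelation.

Theorem 3.4(ii) identifies the cross exponent when $\theta\ne0$. That exponent cannot exceed $(H_1+H_2)/2$, but it can be smaller [12, 20]. It is then commonly estimated by the slope of the DCCA, and it can be defined through the covariance of the partial sums [11]. To compare the two, put
$$\alpha=\limsup_{m\to\infty}\frac{\ln|\mathrm EF_{DCCA}(m)|}{2\ln m},\qquad\beta=\limsup_{h\to\infty}\frac{\ln|V_{12}(h)|}{2\ln h}.$$

**Theorem 3.6.** *Consider a trend-stationary pair with $\mathrm EF^2_{k,DFA}(m)\sim A_km^{2H_k}$, where $A_k>0$ and $0<H_k<1$. Put $H=(H_1+H_2)/2$. If $\alpha>0$, then*
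$$\alpha\le\beta\le H\,\frac{1+\alpha}{1+H}.\tag{12}$$
*Conversely, for any $H_1,H_2\in(0,1)$, every $(\alpha,\beta)$ with $\alpha>0$ satisfying (12) is attained by a stationary Gaussian pair of this kind, with $\mathrm EF_{DCCA}(m)\sim Am^{2\alpha}$ for some $A>0$.*

The interval in (12) is a single point only when $\alpha=H$. Otherwise, even three asymptotically straight plots do not determine $\beta$. For instance, $H_1=H_2=0.9$ and $\alpha=1/2$ allow every $\beta\in[1/2,27/38]$.

## 4. Specializations

For a trend-stationary pair, let $\gamma_{kl}(h)=\mathrm{Cov}(X_{k,0},X_{l,h})$. When $\nu=0$ the inversion has a short closed form. Put $D(N)=T_2(N;G_{kl})$, and let $U$ be the even sequence with $U(0)=U(1)=0$ and
$$U(N)=-\frac{ND(N)}2+\frac{3N^2(N^2-1)}2\sum_{M\ge N}\frac{D(M)+D(M+1)}{(M-1)M(M+1)(M+2)},\qquad N\ge2.$$
By (7), $U(N)=NT_1(N;G_{kl})$. By (4), $\delta^2U=V_{kl}$, and hence
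$$\gamma_{kl}(h)+\gamma_{kl}(-h)=\delta^2\delta^2U(h).$$

The next corollary interprets $\rho_{\mathcal E}$. Its second part extends the limit found in [19] to long memory and all orders, and turns it into an equivalence.

**Corollary 4.1.** *Consider a trend-stationary pair with positive variances.*

*(i) We have $\rho_{\mathcal E}(m)=0$ for all $m\ge r$ if and only if $\gamma_{12}(h)=-\gamma_{12}(-h)$ for all $h$.*

*(ii) Suppose that the DFA curves vary regularly with indices $2H_1,2H_2\in(0,2)$. Then $\mathrm{Corr}(R_{1,h},R_{2,h})\to\rho$ if and only if*
$$\rho_{\mathcal E}(m)\to\rho\,\frac{M_r\big((H_1+H_2)/2\big)}{\sqrt{M_r(H_1)M_r(H_2)}}.$$

For example, if $X_{2,t}=X_{1,t+1}-X_{1,t-1}$, then $\rho_{\mathcal E}$ vanishes at every scale and order, although $X_1$ determines $X_2$.

With the overlapping boxes of [19], the inversion also applies to the ordinary sample curves. In the Gaussian case it follows that the DFA asymptotically loses no Fisher information.

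**Corollary 4.2.** *(i) For an admissible pair and fixed $h$, take $\varphi(\lambda)=\omega(\lambda)^r\cos(h\lambda)$ in (9), and replace $T_r(m+1;G)$ by $mF_{DCCA}(m)$. The result is the symmetrized sample cross-covariance of $(Z_1,Z_2)$ at lag $h$, up to $O_P(1/n)$. The same holds for the DFA.*

*(ii) Let $Z_1$ be Gaussian with one-sided spectral density $f_\vartheta$, continuously differentiable in $L^1$ with respect to a real parameter $\vartheta$. At the true value $\vartheta_0$, assume that $f>0$ almost everywhere, $f\in L^2$, and the Whittle information*
$$\mathcal I=\frac1{2\pi}\int_0^\pi(\dot f/f)^2\,d\lambda$$
*is positive and finite. For each $\eta>0$, there is a fixed finite linear combination $S_n$ of the $F^2_{1,DFA}(m)$ such that the solution $\hat\vartheta$ of $\mathrm E_\vartheta S_n=S_n$ near $\vartheta_0$ satisfies*
$$\sqrt n(\hat\vartheta-\vartheta_0)\xrightarrow{d}\mathcal N(0,\sigma^2),\qquad\sigma^2\le(1+\eta)/\mathcal I.$$

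The weights in (ii) depend on $\vartheta_0$, so this is a statement about information and not yet an estimation procedure.

### 4.1. Effect of $\nu$ on Theorem 3.4

Taking $H=1/2$ in (10), we obtain for every trend-stationary process and every $\sigma^2>0$
$$\mathrm{Var}(R_{k,h})\sim\sigma^2h\quad\Longleftrightarrow\quad\mathrm EF^2_{k,DFA}(m)\sim\frac{\nu+2}{2(2\nu+3)(2\nu+5)}\,\sigma^2m.$$
The constant is $1/15$ for $\nu=0$, as in [19]. It is $5/198$ and $3/143$ for $\nu=3,4$, as in [14, Table III], and it decays like $1/(8\nu)$. Linear growth does not imply summable covariances, since adding an atom to $G_{kk}$ does not affect (b).

The dependence on $\nu$ itself characterizes scaling. The exponent can be read from two orders at one large window size, without fitting a line.

**Proposition 4.1.** *Let $G\ge0$ be a nonzero measure of order $r$, and let $0<H<r$. Then $T_r(N;G)/N$ varies regularly with index $2H$ if and only if*
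$$\frac{T_{r+1}(N;G)}{T_r(N;G)}\to\frac{r+1}r\cdot\frac{r-H}{r+1+H}.$$

## Appendix: Proof of Theorems

The positive constants $C$ and $c$ may change from line to line. We identify a density with its measure, and we use Karamata's theorem and Potter's bounds from [3, §1.5].

**Proof of Proposition 2.1.** Let $y$ be a real vector in the range of $Q_{r,N}$. The polynomial $\sum_ty_tz^t$ is divisible by $(1-z)^r$. Hence $\sum_ty_tR_{k,i+t}$ is a finite linear filter of $Z_k$, with squared gain $|\sum_ty_te^{i\lambda t}|^2/\omega(\lambda)^r$. Summing over a real orthonormal basis of the range and using (1) gives the first assertion.

The quantity $W_j(N,\lambda)$ is the minimum of $\sum_{t=0}^{N-1}|e^{i\lambda t}-p(t)|^2$ over polynomials $p$ of degree less than $j$. It is therefore nondecreasing in $N$. Taking $p=0$, or the Taylor polynomial, gives (3). Finally, $NW_1=N^2-|\sum_te^{i\lambda t}|^2$, which gives (4). ∎

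Theorem 3.1 rests on the next lemma. Fix $\lambda$, omit it from the notation, and put
$$e_q(N)=\frac{W_q(N)-W_{q+1}(N)}{2q+1}.$$
Let $C_s^{(a)}$ be the Gegenbauer polynomials, defined by $\sum_sC^{(a)}_s(t)x^s=(1-2tx+x^2)^{-a}$, with $C^{(a)}_{-1}=0$.

**Lemma A.1.** *For $0\le q<N$,*
$$e_q(N)=\frac{q!^2\,(N-q-1)!}{(N+q)!}\,\omega^q\,\Big[C^{(q+1)}_{N-q-1}\big(\cos\tfrac\lambda2\big)\Big]^2,\tag{13}$$
$$(N+q+2)e_{q+1}(N+1)+(N-q)e_q(N+1)=(N-q-1)e_{q+1}(N)+(N+q+1)e_q(N).\tag{14}$$

**Proof of Lemma A.1.** Let $\Delta$ be the forward difference. The discrete Chebyshev polynomials
$$p_q(t)=q!\,\Delta^q\Big[\binom tq\binom{t-N}q\Big]$$
are orthogonal on $\{0,\dots,N-1\}$, and $\|p_q\|^2=(N+q)!/\{(2q+1)(N-q-1)!\}$; see [21, §2.8]. With $z=e^{i\lambda}$, we have $W_q-W_{q+1}=|\sum_tp_q(t)z^t|^2/\|p_q\|^2$.

Put $s=N-q-1$ and $a=q+1$. The expression in brackets vanishes at the integers of $[0,q-1]$ and $[N,N+q-1]$. At $t=q+h$, $0\le h\le s$, it equals $(-1)^q\binom{h+q}q\binom{s-h+q}q$. Summation by parts therefore has no boundary terms, and
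$$\Big|\sum_tp_q(t)z^t\Big|=q!\,|1-z|^q\,\Big|\sum_{h=0}^s\binom{h+q}q\binom{s-h+q}qz^h\Big|.$$
The last sum is the coefficient of $x^s$ in $\{(1-x)(1-xz)\}^{-a}$, namely $z^{s/2}C_s^{(a)}(\cos\frac\lambda2)$. This proves (13).

We now use the contiguous relations [5, 8.933]
$$\begin{aligned}(s+1)C^{(a)}_{s+1}(t)&=(s+2a)\,t\,C^{(a)}_s(t)-2a(1-t^2)C^{(a+1)}_{s-1}(t),\\ 2a\,C^{(a+1)}_s(t)&=(s+2a)C^{(a)}_s(t)+2a\,t\,C^{(a+1)}_{s-1}(t).\end{aligned}$$
At $t=\cos\frac\lambda2$, they say that the rotation through the angle $\lambda/2$ maps
$$\Big((s+2a)C_s^{(a)},\ 2a\sin\tfrac\lambda2\;C_{s-1}^{(a+1)}\Big)\quad\text{to}\quad\Big((s+1)C_{s+1}^{(a)},\ 2a\sin\tfrac\lambda2\;C_s^{(a+1)}\Big).$$
Multiply the squares of these four coordinates by $q!^2s!\,\omega^q/(N+q+1)!$. By (13), the results are, in order,
$$(N+q+1)e_q(N),\quad(N-q-1)e_{q+1}(N),\quad(N-q)e_q(N+1),\quad(N+q+2)e_{q+1}(N+1).$$
Since rotations preserve length, (14) follows. ∎

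**Proof of Theorem 3.1.** Put $Y_q=(N+q+1)e_q(N+1)-(N-q)e_q(N)$. For $q<N$, (14) reads
$$Y_{q+1}=(N+q+1)e_q(N)-(N-q)e_q(N+1).$$
Hence
$$(q+1)Y_{q+1}-qY_q=(2q+1)\{(N+1)e_q(N)-Ne_q(N+1)\}.$$
Summing over $0\le q<j$ and using $W_0(N)=N$ gives
$$jY_j=NW_j(N+1)-(N+1)W_j(N).$$
Now take $u_q=W_q/q$ and substitute $W_{j+1}=W_j-(2j+1)e_j$ in (5). The difference between its two sides, multiplied by $j(j+1)$, becomes
$$(2j+1)\{NW_j(N+1)-(N+1)W_j(N)-jY_j\}=0.$$
Integration against $G$ proves (5).

With $\sigma=u_j+u_{j+1}$, identity (5) can be written in either of the forms
$$(N+j+1)\sigma(N+1)-(N-j)\sigma(N)=(2j+1)\{u_j(N)+u_j(N+1)\},\tag{15}$$
$$(N+j+1)\sigma(N)-(N-j)\sigma(N+1)=(2j+1)\{u_{j+1}(N)+u_{j+1}(N+1)\}.\tag{16}$$
After multiplication by $\binom{N+j}{2j}/(2j+1)$, the left side of (15) is $w_j(N+1)\sigma(N+1)-w_j(N)\sigma(N)$. Also $\binom{N+j}{2j}=w_j(N+1)-w_j(N)$ and $w_j(j)=0$. Summation gives (6).

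Divide (16) by $(N+j+1)w_j(N)=(N-j)w_j(N+1)$. The left side becomes $\sigma(N)/w_j(N)-\sigma(N+1)/w_j(N+1)$. By (3) and dominated convergence, $\sigma(N)=o(N^{2j+1})$. Summation to infinity gives (7). ∎

**Proof of Theorem 3.2.** Write $u_j(N)=W_j(N,\lambda)/j$. We prove by induction on $j\le r$ that $c_j$ has finite support and
$$\varphi=\sum_{N>j}c_j(N)u_j(N).\tag{17}$$
Let $U(N)=Nu_1(N)$, with $U(0)=U(1)=0$. By (4), $\delta^2U(h)=\omega(h\lambda)$ for $h\ge1$. Since $\varphi(0)=0$,
$$\varphi=-\sum_{h\ge1}\widehat\varphi(h)\,\omega(h\lambda)=-\sum_{N\ge2}\delta^2\widehat\varphi(N)\,U(N).$$
This is (17) for $j=1$, because $-\delta^2\widehat\varphi=\widehat{\omega\varphi}$.

Assume (17) for some $j<r$. From (13), (3) and $C^{(j+1)}_{N-j-1}(1)=w_j(N)$,
$$W_j(N,\lambda)=\binom{2j}j^{-1}w_j(N)\lambda^{2j}+O(\lambda^{2j+2}).$$
As $\varphi=O(\lambda^{2j+2})$, it follows that $\sum_Nw_j(N)c_j(N)=0$. If $c_j$ is supported in $[N_1,N_2]$, then $d_j$ is thus supported in $[N_1,N_2-1]$, and $c_{j+1}$ in $[N_1,N_2]$. Definition (8) gives
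$$\begin{aligned}c_j(N)&=(N+j+1)d_j(N)-(N-j-1)d_j(N-1),\\ c_{j+1}(N)&=(N+j)d_j(N-1)-(N-j)d_j(N).\end{aligned}$$
Summing by parts on both sides of (5), we obtain
$$\begin{aligned}\sum_{N>j}c_j(N)u_j(N)&=\sum_{N>j}d_j(N)\{(N+j+1)u_j(N)-(N-j)u_j(N+1)\}\\&=\sum_{N>j}d_j(N)\{(N+j+1)u_{j+1}(N+1)-(N-j)u_{j+1}(N)\}\\&=\sum_{N>j+1}c_{j+1}(N)u_{j+1}(N).\end{aligned}$$
This proves (17) and the assertion on supports. Integration gives the identity in (9).

Since $\sum_{M=j+1}^Nw_j(M)=(N+j+1)w_j(N)/(2j+2)$, we have $|d_j(N)|\le\max_{M\le N}|c_j(M)|/(2j+2)$. Hence $|c_{j+1}(N)|\le3\max_{M\le N}|c_j(M)|$, which gives the bound in (9).

For $\varphi=\omega^r\cos(h\lambda)$, the support of $c_1$ lies in $[h-r-1,h+r+1]$. The curve thus determines every cosine coefficient of the finite measure $\omega^rG$, and so it determines $G$. The opposite implication is Proposition 2.1. ∎

**Proof of Theorem 3.3.** Let $\ell=\lceil1/x\rceil$, so that $1\le\ell x<2$, and put
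$$\chi(\lambda)=\sin^{2r+2}(\ell\lambda/2)\,\Big\{\frac{\sin(\ell\lambda/2)}{\ell\sin(\lambda/2)}\Big\}^4.$$
This is a cosine polynomial of degree $(r+3)\ell-2$. On $(0,\pi]$,
$$0\le\chi(\lambda)\le\min\{1,\ (\lambda/x)^{2r+2},\ (\pi/(\ell\lambda))^4\}.$$
On $[x,2x]$ we have $\chi\ge c$, because $\ell\lambda/2\in[1/2,2]$. Bernstein's inequality gives $|\chi'|\le C\ell$. The Fourier coefficients of $\omega\chi$ vanish for $|h|>(r+3)\ell$ and are bounded by $\pi^{-1}\int_0^\pi\lambda^2\chi\le C\ell^{-3}$.

Let $K=\lfloor L\rfloor-(r+3)\ell$. The assumption on $L$ gives $K\ge L/2\ge\ell$. For $J=(x,y]$, Selberg's construction [16, Ch. 1] provides real trigonometric polynomials $S^-\le1_J\le S^+$ of degree at most $K$, with
$$\int_{-\pi}^\pi|S^\pm-1_J|=\frac{2\pi}{K+1}.$$
Put $P^\pm(\lambda)=S^\pm(\lambda)+S^\pm(-\lambda)$. Then $P^-\le1_J\le P^+$ on $[0,\pi]$, and $\int_0^\pi|P^\pm-1_J|\le C/L$. For $|h|\le K$,
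$$|\widehat{P^\pm}(h)|\le\frac2{K+1}+C\min\{x,1/|h|\}\le\frac C{\ell+|h|}.$$

Apply Theorem 3.2 to $\varphi^\pm=\chi P^\pm$. The convolution of $\widehat{\omega\chi}$ and $\widehat{P^\pm}$ at $N\ge0$ has $O(\ell)$ terms. In each of them, the argument $h$ of $\widehat{P^\pm}$ satisfies $\ell+|h|\ge(\ell+N)/(r+4)$. Hence
$$|c_1(N)|\le\frac{CN}{\ell^2(\ell+N)}\le Cx^2\min\{1,Nx\},$$
and $c_1(N)=0$ for $N>L$. By Theorem 3.2, $c_r$ has the same two properties. Thus $|\int\varphi^\pm d(G-G^0)|$ is bounded by the second term in the statement. The first term bounds $\int\chi\,|P^\pm-1_J|\,|g|\,d\lambda$.

Since $G\ge0$, we have $\int\varphi^-dG\le\int_J\chi\,dG\le\int\varphi^+dG$. Therefore
$$B(y):=\int_{(x,y]}\chi\,d(G-G^0)$$
obeys the asserted bound, uniformly in $y\in(x,2x]$. Finally, integration by parts gives
$$(G-G^0)(x,y]=\frac{B(y)}{\chi(y)}+\int_x^y\frac{B\chi'}{\chi^2}\,d\lambda,$$
whose absolute value is at most $C\sup|B|$. ∎

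The proof of Theorem 3.4 also needs a standard Abelian argument.

**Lemma A.2.** *Let $G_{11},G_{22},G_{12}$ satisfy (2). Assume that $G_{kk}(x,\pi]\sim\Lambda_k(1/x)$, with indices $2H_k\in(0,2j)$, and that (b′) holds. Let $|\Phi_N(y)|\le C\min\{1,y^{2j}\}$ on $(0,N\pi]$, and let $\Phi_N$ converge locally uniformly on $(0,\infty)$ to a continuous function $\Phi$. Then*
$$\frac1{\Lambda(N)}\int\Phi_N(N\lambda)\,G_{12}(d\lambda)\to\theta\int_0^\infty\Phi(y)\,2Hy^{-2H-1}dy.$$

**Proof of Lemma A.2.** Let $\mu_{1,N}$, $\mu_{2,N}$ and $\mu_N$ be the images of $G_{11}/\Lambda_1(N)$, $G_{22}/\Lambda_2(N)$ and $G_{12}/\Lambda(N)$ under $\lambda\mapsto N\lambda$. Their masses on $(y,\infty)$ converge to $y^{-2H_1}$, $y^{-2H_2}$ and $\theta y^{-2H}$. By (2), $|\mu_N|\le(\mu_{1,N}+\mu_{2,N})/2$. Approximation by step functions gives convergence of the integral over $(\eta,1/\eta]$ for each $\eta\in(0,1)$.

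Choose $H'\in(\max_kH_k,j)$. Potter's bounds give $\mu_{k,N}(y,\infty)\le Cy^{-2H'}$ for $y\le1$ and large $N$. By a dyadic decomposition, $(0,\eta]$ contributes at most $C\eta^{2j-2H'}$. The contribution of $(1/\eta,\infty)$ has upper limit at most $C(\eta^{2H_1}+\eta^{2H_2})$. Let $\eta\to0$. ∎

**Proof of Theorem 3.4.** Steps 1 and 2 concern (ii), with (b) assumed for both margins. Taking $X_1=X_2$ and $\theta=1$ gives the corresponding implications in (i). Step 2 does not use the marginal assumption.

*Step 1: (b′) implies (a′) and (c′).* By convergence of Riemann sums, $W_r(N,y/N)/N$ tends locally uniformly to $\Phi_r(y)$, the squared $L^2[0,1]$ distance from $e^{iyt}$ to the polynomials of degree less than $r$. Lemma A.2 and (3) give (a′), with $\kappa_r(H)$ replaced by
$$\tilde\kappa_r(H)=\int_0^\infty\Phi_r(y)\,2Hy^{-2H-1}dy.$$
When $H_1,H_2<1$, the lemma with $\Phi_N=\omega$ gives (c′), by the classical integral $\int_0^\infty\omega(y)\,2Hy^{-2H-1}dy=v(H)$.

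*Step 2: (c′) implies (a′).* By (4) and Karamata's theorem, (c′) gives
$$\frac{T_1(N;G_{12})}{N\Lambda(N)}\to\frac{\theta v(H)}{(2H+1)(2H+2)}.$$
By (6) and Karamata's theorem, for any real $A$,
$$\frac{u_j(N)}{N\Lambda(N)}\to A\quad\Longrightarrow\quad\frac{u_{j+1}(N)}{N\Lambda(N)}\to A\Big\{\frac{2(2j+1)}{2j+2+2H}-1\Big\}=A\,\frac{j-H}{j+1+H}.\tag{18}$$
Iterating and using (10) gives (a′).

Applied to the density $\lambda^{-2H-1}$, the two steps show that $\tilde\kappa_r=\kappa_r$ on $(0,1)$. Both functions are holomorphic in the strip $0<\mathrm{Re}\,H<r$, so they agree on $(0,r)$.

*Step 3: (a) implies (b).* We may take $\Lambda$ positive and continuous on $(0,\infty)$. Let $G^\Lambda$ have density $g(\lambda)=2H\lambda^{-1}\Lambda(1/\lambda)$. Then $G^\Lambda(x,\pi]\sim\Lambda(1/x)$, so (a) and Step 1 give
$$T_r(N;G_{kk})-T_r(N;G^\Lambda)=o(N\Lambda(N)).$$
Apply Theorem 3.3 with $L=\tau/x$, for fixed $\tau\ge4r+16$. By Potter's bounds, the first term is at most $C\Lambda(1/x)/\tau$. The second is $o(x^2L^2\Lambda(L))=o(\Lambda(1/x))$. Since $\tau$ is arbitrary,
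$$(G_{kk}-G^\Lambda)(x,2x]=o(\Lambda(1/x)).\tag{19}$$
Sum (19) over the intervals $(2^ix,2^{i+1}x]$. Those outside a fixed neighborhood of zero contribute $O(1)$, and $\sum_{i\ge0:\,2^ix\le1}\Lambda(2^{-i}/x)=O(\Lambda(1/x))$. This gives (b).

*Step 4: (a′) implies (b′).* For each $x$, apply Theorem 3.3 to
$$G=\frac{G_{11}}{\Lambda_1(1/x)}+\frac{G_{22}}{\Lambda_2(1/x)}+\frac{2G_{12}}{\Lambda(1/x)},\qquad G^0=\frac{G^{\Lambda_1}}{\Lambda_1(1/x)}+\frac{G^{\Lambda_2}}{\Lambda_2(1/x)}+\frac{2\theta G^\Lambda}{\Lambda(1/x)}.$$
Here $G\ge0$ by (2). The estimates of Step 3, applied to each of the three summands, give $(G-G^0)(x,2x]\to0$. Subtracting the marginal terms by (19), we get $(G_{12}-\theta G^\Lambda)(x,2x]=o(\Lambda(1/x))$. Dyadic summation gives (b′). ∎

**Proof of Theorem 3.5.** We have $G^0(x,2x]\asymp x^{-2H}$ for $x\le1$. By Theorem 3.4 and positivity, $T_r(N;G^0)\asymp N^{2H+1}$ for $N>r$.

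(i) Apply Theorem 3.3 with $L=\tau/x$, where
$$\tau=\min\{bx,\ (4r+16)\varepsilon^{-1/(2H+3)}\}.$$
The first term is at most $Cx^{-2H}/\tau$. Since $L\le b$, the indices $a\le N\le L$ contribute at most
$$C\varepsilon x^2L^{2H+2}=Cx^{-2H}\varepsilon\tau^{2H+2}.$$
For $N<a$, monotonicity and (11) bound both $T_r(N;G)$ and $T_r(N;G^0)$ by $Ca^{2H+1}$. These indices contribute at most $Cx^3a^{2H+3}=Cx^{-2H}(ax)^{2H+3}$. The choice of $\tau$ gives the result.

(ii) Put $q=2r+2$. Choose a smooth function $\psi$, supported in $[-1,1]$, with $\int_0^1\psi=1$ and vanishing moments of orders $0,\dots,q-1$. The $q$th derivative of a suitable bump function will do. Let $s=x\varepsilon^{1/(2H+3)}$, so that $s\le x/2$ when $\varepsilon_0$ is small, and set
$$p(\lambda)=\eta\,x^{-2H-3}\,\omega(\lambda)\,\psi\Big(\frac{\lambda-x}s\Big).$$
For small $\eta>0$, independent of $x$ and $\varepsilon$, we have $|p|\le g$. Let $G$ have density $g+p$.

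For smooth $f$, Taylor's formula gives
$$\Big|\int f(\lambda)\,\psi\Big(\frac{\lambda-x}s\Big)d\lambda\Big|\le Cs\min\{\|f\|_\infty,\ s^q\|f^{(q)}\|_\infty\}.$$
Use this with $f(\lambda)=\omega(\lambda)$ and $f(\lambda)=\omega(N\lambda)$. By (4) and $q\ge2H+2$,
$$|T_1(N;p)|\le C\eta x^{-2H-3}\Big\{Ns^{q+1}+\frac sN\min\{1,Ns\}^q\Big\}\le C\eta\varepsilon N^{2H+1}.$$
By (6), $T_r(N;p)$ satisfies a bound of the same form. Hence (11) holds for all $N>r$ if $\eta$ is small. On the other hand, for small $\varepsilon_0$,
$$\int_x^{2x}p=\eta x^{-2H-3}s\,\{\omega(x)+O(xs)\}\ge c\,x^{-2H}\varepsilon^{1/(2H+3)}.\qquad∎$$

**Proof of Theorem 3.6.** *The bounds.* If $V_{12}(h)=O(h^{2\beta'})$ with $\beta'>0$, then (4) and (6) give $T_r(N;G_{12})=O(N^{2\beta'+1})$. Thus $\alpha\le\max\{\beta,0\}$, and $\alpha>0$ implies $\alpha\le\beta$.

By Theorem 3.4, $V_{kk}(h)=O(h^{2H_k})$. The Cauchy–Schwarz inequality gives $\beta\le H$, which settles the case $\alpha=H$. Otherwise fix $\alpha'\in(\alpha,H)$.

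The weights in (7) are $O(N^{2j+1}M^{-2j-2})$, and $2\alpha'+1<3\le2j+1$. Repeated use of (7) therefore shows that $U(N):=NT_1(N;G_{12})=O(N^{2\alpha'+2})$. Since $\delta^2U=V_{12}$, for $1\le q\le N$,
$$U(N+q)-2U(N)+U(N-q)=\sum_{|h|<q}(q-|h|)\,V_{12}(N+h).$$
By (2), for $0<h<q$,
$$\begin{aligned}|V_{12}(N+h)+V_{12}(N-h)-2V_{12}(N)|&=\Big|\int2\cos(N\lambda)\,\omega(h\lambda)\,dG_{12}\Big|\\&\le2\sqrt{V_{11}(h)V_{22}(h)}\le Ch^{2H}.\end{aligned}$$
It follows that
$$|V_{12}(N)|\le C\,(N^{2\alpha'+2}q^{-2}+q^{2H}).$$
Take $q=\lfloor N^{(1+\alpha')/(1+H)}\rfloor$ and let $\alpha'\downarrow\alpha$. This proves (12).

*Attainment.* Note that (12) implies $\alpha\le H$. Let $G_{kk}$ have density $\lambda^{-2H_k-1}$. If $\beta=\alpha$, let $G_{12}$ have density $\eta\lambda^{-2\alpha-1}$. Then (2) holds for small $\eta>0$. Theorem 3.4(i), applied to this positive measure, gives the required asymptotics.

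Suppose now that $\beta>\alpha$. Then (12) implies $\beta<H$. Fix a nonzero smooth function $\Psi\ge0$ supported in $[1,2]$. For $i\ge1$, put
$$n_i=2^{2^i},\qquad x_i=n_i^{-\beta/H},\qquad p_i(\lambda)=2^{-i}x_i^{-2H-3}\,\omega(\lambda)\,\Psi(\lambda/x_i)\cos(n_i\lambda).$$
Let $G_{12}$ have density $\eta(\lambda^{-2\alpha-1}+\sum_ip_i)$. Since $|p_i|\le C2^{-i}\lambda^{-2H-1}$, condition (2) holds for small $\eta$. All three measures have order $1$, so they define a stationary Gaussian pair.

We have $n_ix_i=n_i^{1-\beta/H}$, a positive power of $n_i$. Repeated integration by parts thus shows that
$$\int x_i^{-2H-3}\Psi(\lambda/x_i)\cos(t\lambda)\,d\lambda=O(1),$$
uniformly in $i$ and $|t|\ge n_i/2$. The same holds with an extra factor $\omega(\lambda)$ in the integrand. Write $V(N;p_i)=\int\omega(N\lambda)p_i\,d\lambda$, and observe that
$$\omega(N\lambda)\cos(n_i\lambda)=2\cos(n_i\lambda)-\cos((n_i+N)\lambda)-\cos((n_i-N)\lambda).$$
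If $|N-n_i|\ge n_i/2$, these facts and (4) give
$$V(N;p_i)=O(2^{-i}),\qquad T_1(N;p_i)=O(2^{-i}N).$$
If $|N-n_i|<n_i/2$, bounding the last cosine by one gives
$$|V(N;p_i)|\le C2^{-i}N^{2\beta},\qquad|T_1(N;p_i)|\le C2^{-i}\Big(N+\frac{x_i^{-2H-2}}N\Big)\le C2^{-i}N^{2\alpha+1}.$$
The final inequality uses the upper bound in (12).

For each $N$, the second case occurs for at most one $i$, and this $i$ tends to infinity with $N$. Hence $T_1(N;\sum_ip_i)=o(N^{2\alpha+1})$, and the same holds for $T_r$ by (6). Thus $\mathrm EF_{DCCA}(m)\sim Am^{2\alpha}$ with $A>0$.

We also have $V_{12}(N)=O(N^{2\beta})$. At $N=n_i$ the last cosine equals one, so
$$V_{12}(n_i)\le-c\,2^{-i}n_i^{2\beta}+Cn_i^{2\alpha}.$$
Since $2^i=\log_2n_i$, the exponent of $V_{12}$ is $\beta$. ∎

**Proof of Corollary 4.1.** By Theorem 3.2, the DCCA curve vanishes identically if and only if $G_{12}=0$. Since $\gamma_{12}(h)+\gamma_{12}(-h)=2\int\cos(h\lambda)\,\omega\,dG_{12}$, this gives (i). For (ii), divide (a′) and (c′) of Theorem 3.4 by the square roots of the marginal relations (a) and (c), and use (10). ∎

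**Proof of Corollary 4.2.** (i) By the proof of Proposition 2.1,
$$\mathcal E_{k,i}^\top\mathcal E_{l,i}=\sum_{s,t}A_{st}Z_{k,i+s}Z_{l,i+t},$$
where $A$ is a fixed symmetric matrix with $\sum_{s,t}A_{st}\cos((t-s)\lambda)=W_r(N,\lambda)/\omega^r$. The average of $Z_{k,i+s}Z_{l,i+t}$ over the $n-m$ boxes differs from the sample cross-covariance $\hat\gamma_{kl}(t-s)$ by $O(1/n)$ in $L^1$. Now divide (17), with $j=r$, by $\omega^r$, and apply the linear map sending $\cos(q\lambda)$ to $\{\hat\gamma_{kl}(q)+\hat\gamma_{kl}(-q)\}/2$ for each $q\ge0$.

(ii) Let $\psi=\sum_h\psi_h\cos(h\lambda)$ be a cosine polynomial. By (i) and (9), there is a combination $S_n$ with
$$S_n=\sum_h\psi_h\hat\gamma_{11}(h)+O_P(1/n),\qquad\mathrm E_\vartheta S_n=\int_0^\pi\psi f_\vartheta.$$
Since $f\in L^2$ and $\psi$ is bounded, the central limit theorem for Gaussian Toeplitz forms [1] shows that $\sqrt n(S_n-\int\psi f)$ is asymptotically normal with variance $2\pi\int_0^\pi\psi^2f^2$. If $\int\psi\dot f\ne0$, the delta method gives
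$$\sigma^2=\frac{2\pi\int_0^\pi(\psi f)^2}{\big\{\int_0^\pi(\psi f)(\dot f/f)\big\}^2}.$$
Cosine polynomials are dense in $L^2([0,\pi],f^2d\lambda)$, so we can let $\psi f\to\dot f/f$ in $L^2(d\lambda)$. Then $\sigma^2\to1/\mathcal I$. ∎

**Proof of Proposition 4.1.** Necessity is (18) with $j=r$. Conversely, put $\sigma=u_r+u_{r+1}$, which is positive for $N>r$. The assumed limit gives $(2r+1)u_r/\sigma\to r+1+H$. By (15),
$$\frac{\sigma(N+1)}{\sigma(N)}=\frac{N+1+H+o(1)}{N-H+o(1)}=1+\frac{2H+1+o(1)}N.$$
Summing logarithms shows that $\sigma(\lfloor tN\rfloor)/\sigma(N)\to t^{2H+1}$ for every $t>0$. Hence $\sigma$, and therefore $u_r$, varies regularly with index $2H+1$. ∎
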